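# The Limits of Step Size Acceleration via Recursive Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much a gradient method can gain by scheduling a quadratic regularizer together with its step sizes. The recursive schemes of Li and Giannakis either lower the weight of the regularizer or move its center to the latest iterate. We allow any mixture of the two, with stages of any length and step sizes up to the inverse weight. No such predetermined schedule improves on the silver exponent $p=\log_2(1+\sqrt2)$: after $N$ steps on a smooth convex function, the best worst-case objective gap and gradient norm are both $N^{-p+o(1)}$. This barrier was previously known for gradient descent on a fixed objective. The position of the center is decisive, since delaying it by one stage yields the optimal rate $N^{-2}$. As a byproduct, for a fixed number of data, the best complexity of regularized SARAH for finding $\mathbb E[\|\nabla f(\mathbf x)\|^2]\le\epsilon$ is $\epsilon^{-1/(2p)+o(1)}\approx\epsilon^{-0.393}$.

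## 1 Introduction

Consider the convex finite-sum problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1n\sum_{i\in[n]}f_i(\mathbf x) \tag{1}$$

with a minimizer $\mathbf x^*$. Gradient descent (GD) with a constant step size converges at rate $1/N$. Three tools for improving a gradient method are relevant here.

The first is *momentum*, which gives the optimal rate $N^{-2}$ (Nesterov, 1983; Kim and Fessler, 2021).

The second is a schedule with occasional *long steps*, which gives $N^{-p}$, where $p:=\log_2(1+\sqrt2)\approx1.272$ (Altschuler and Parrilo, 2025; Grimmer et al., 2025). Following the lower bounds of Ma and Chen (2026) and Jung et al. (2026), this exponent was shown to be optimal for predetermined step sizes (Ye and Liu, 2026; Jeong and Hong, 2026). The strongly convex case is treated by Liu and Ye (2026).

The third is *regularization*. Li and Giannakis (2019) run the variance reduction method SARAH (Nguyen et al., 2017) on a sequence of surrogates, each equal to $f$ plus a single quadratic. Their aim is to admit Barzilai-Borwein (BB) step sizes, which range up to the inverse of the regularization weight. Their complexity bounds, however, draw no benefit from such long steps.

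This leads to the following question: *Can recursive regularization and long steps together be faster than long steps alone?*

There is reason to expect so. At the minimizer of $f(\mathbf x)+\frac\mu2\|\mathbf x-\mathbf c\|^2$, the negative gradient of $f$ equals $\mu(\mathbf x-\mathbf c)$. A long step on $f$ from that point is therefore an extrapolation, as in momentum methods. A regularizer also pulls the iterate back, and can erase the overshoot of an earlier long step. The lower bounds for GD rest on overshoots, so they do not carry over. Our contributions are as follows.

- For predetermined schedules whose center is held fixed or reset to the current iterate, the optimal exponent is $p$. To our knowledge, only the generic first-order bound $\Omega(N^{-2})$ was available for this class.
- If each stage is instead centered at the starting point of the preceding stage, the optimal rate $N^{-2}$ is attained.
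- The optimal dependence on $\epsilon$ of regularized SARAH with predetermined parameters is determined up to $\epsilon^{o(1)}$.

**Notation.** Bold lowercase letters denote vectors, $\|\cdot\|$ is the Euclidean norm, $x^{(i)}$ is the $i$th coordinate of $\mathbf x$, and $\mathbf e_1$ is the first unit vector.

## 2 Preliminaries

### 2.1 Assumptions and Definitions

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient, and $\|\mathbf x_0-\mathbf x^*\|\le R$.

Complexity is measured in incremental first-order oracle (IFO) calls, each returning one gradient $\nabla f_i(\mathbf x)$. A schedule is *predetermined* if it may depend on $N,n,L,R$, but not on what is observed during the run.

### 2.2 Recap of Recursive Regularization

We first describe the schemes with exact gradients. SARAH returns in Section 4.

> **Algorithm 1** (Recursively regularized GD)
>
> 1. **Initialize:** $\tilde{\mathbf x}_0=\mathbf x_0$
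> 2. **for** $s=1,\dots,S$ **do**
> 3. &emsp; $\mathbf x_0^s=\tilde{\mathbf x}_{s-1}$ and $\mathbf c_s=\tilde{\mathbf x}_{s-1}$
> 4. &emsp; **for** $k=0,\dots,N_s-1$ **do** $\ \mathbf x_{k+1}^s=\mathbf x_k^s-\eta_k^s\big[\nabla f(\mathbf x_k^s)+\mu_k^s(\mathbf x_k^s-\mathbf c_s)\big]$
> 5. &emsp; $\tilde{\mathbf x}_s=\mathbf x^s_{N_s}$
> 6. **Return:** $\tilde{\mathbf x}_S$

Each outer iteration is a *stage*, and $N=\sum_sN_s$ is the total number of steps. Version v1 of Li and Giannakis (2019) has one stage with decreasing weights. Version v2 has many stages, each with a constant weight. Plain GD has all weights equal to zero.

Within a stage, drop the superscript and define the *mass*

$$M_0=0,\qquad M_{k+1}=(1-\eta_k\mu_k)M_k+\eta_k .$$

It is the distance traveled on a linear objective of unit slope.

**Definition 1.** A schedule is *admissible* if $\eta_k,\mu_k\ge0$, $\eta_k\mu_k\le1$, and $\mu_kM_k\le1$ at every step.

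The last condition says that no step increases a linear objective. It holds automatically if the weights are nonincreasing within each stage, because

$$1-\mu_kM_{k+1}=(1-\eta_k\mu_k)(1-\mu_kM_k). \tag{2}$$

Hence v1, v2 and all their mixtures are admissible for arbitrary step sizes in $[0,1/\mu_k]$. Step sizes are unrestricted when $\mu_k=0$.

## 3 Regularization with Long Steps

### 3.1 Fixed or Recent Center

**Theorem 1.** *For every $q>p$ there is $c_q>0$ with the following property. For every $N$ and every predetermined admissible schedule with $N$ steps, there are a convex $f$ with $L$-Lipschitz gradient in dimension at most $N+1$, and a point $\mathbf x_0$ with $\|\mathbf x_0-\mathbf x^*\|=R$, for which Algorithm 1 has*

$$f(\tilde{\mathbf x}_S)-f(\mathbf x^*)\ge\frac{c_qLR^2}{N^q}\qquad\text{and}\qquad\|\nabla f(\tilde{\mathbf x}_S)\|\ge\frac{c_qLR}{N^q}.$$

The exponent is sharp. Plain GD has schedules that guarantee

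$$f(\mathbf x_N)-f(\mathbf x^*)=\mathcal O\Big(\frac{LR^2}{N^p}\Big),\quad\text{respectively}\quad\|\nabla f(\mathbf x_N)\|^2=\mathcal O\Big(\frac{L\,[f(\mathbf x_0)-f(\mathbf x^*)]}{N^p}\Big) \tag{3}$$

(Grimmer et al., 2025). Running one after the other gives $\|\nabla f\|=\mathcal O(LR/N^p)$.

The outline of the proof comes from the lower bounds for plain GD cited in Section 1, in particular Ye and Liu (2026). One selects some long steps, turns the gradient just before each, and lets the overshoot carry the error into a new coordinate. The loss is then a product over the selected steps. We claim no novelty for this outline or for the product bound in Lemma 1, though we prove everything that is used.

Regularization adds two difficulties. First, a stage can erase an overshoot. Lemma 4 shows that a stage with $N_s$ steps still acts as one long step of size equal to its mass, up to an allowance of $N_s^{p+o(1)}$. Second, the iterate may be almost stationary at the end of a stage, which leaves no room to turn the gradient. Lemma 3 shows that whenever room is lacking, a nearby stage supplies enough amplification to compensate.

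### 3.2 Delayed Center

Theorem 1 might suggest that a regularizer which only pulls toward past iterates cannot replace momentum. A small change to Algorithm 1 shows otherwise.

**Theorem 2.** *In line 3 of Algorithm 1 set $\mathbf c_s=\tilde{\mathbf x}_{s-2}$, with $\tilde{\mathbf x}_{-1}:=\mathbf x_0$. Under Assumption 1 there is a predetermined schedule with $N$ steps that achieves $f(\tilde{\mathbf x}_S)-f(\mathbf x^*)=\mathcal O(LR^2/N^2)$, and another that achieves $\|\nabla f(\tilde{\mathbf x}_S)\|=\mathcal O(LR/N^2)$. In both, the weights are nonnegative and nonincreasing within each stage, and $0\le\eta_k\mu_k\le1$.*

The proof simulates known momentum methods, so it gives no new rate. Its role is to show that the restriction on the center in Theorem 1 is needed.

## 4 Consequences for SARAH

By *regularized SARAH* we mean Algorithm 1 with the gradient of the surrogate replaced by SARAH's recursive estimate. Full gradients are taken at predetermined steps, including whenever the surrogate changes, and each inner loop hands on its last iterate.

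**Corollary 1.** *Fix $n$ and let Assumption 1 hold. Over predetermined admissible schedules, the best worst-case IFO complexity of regularized SARAH for finding $\mathbb E[\|\nabla f(\tilde{\mathbf x}_S)\|^2]\le\epsilon$ is*

$$\big(LR/\sqrt\epsilon\big)^{1/p+o(1)}\qquad\text{as }\epsilon\to0 .$$

For fixed $n$, Li and Giannakis (2019) obtain the exponent $1/2$ in $1/\epsilon$ with short steps. Corollary 1 says that the best schedule reaches $1/(2p)\approx0.393$. The exponent $1/4$ of regularized *accelerated* variance reduction (Zhou et al., 2022) is out of reach.

## 5 Conclusions

Recursive regularization with a fixed or recent center does not improve the exponent available from step sizes alone, whereas a center delayed by one stage gives the optimal exponent.

The lower bound concerns the last iterate and determines the rate only up to $N^{o(1)}$. It does not cover observation-dependent rules such as BB itself, since adaptive steps can beat the silver exponent even without regularization (arXiv:2612.38130). Schedules with $\mu_kM_k>1$ and the accumulated regularizers of Allen-Zhu (2018) also remain open.

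---

## A Facts of Schedules

### A.1 Coefficients

Number the steps $0,\dots,N-1$, so that a stage is an interval $[a,a')$. Unrolling Algorithm 1 gives

$$\mathbf x_k=\mathbf x_0-\sum_{j<k}h_{kj}\nabla f(\mathbf x_j),\qquad h_{kj}=\eta_j\pi_{kj},\qquad\pi_{kj}=\prod_i(1-\eta_i\mu_i),$$

where $i$ ranges over the steps with $j<i<k$ in the stage of $j$. Thus $h_{kj}\ge0$ is nonincreasing in $k$, and it is constant once that stage ends. Define

$$M(a,k)=\sum_{a\le j<k}h_{kj},\qquad E(a,k)=\sum_{a\le j<k}\eta_j .$$

In a stage starting at $a$, the mass is $M_k=M(a,k)$. We use three facts.

- $M(a,k)\le M(a,a')+M(a',k)$ for $a\le a'\le k$, with equality if $a'$ starts a stage.
- $M(a,k)$ is nondecreasing in $k$. Indeed, its increment is $\eta_k(1-\mu_k\min\{M(a,k),M_k\})\ge0$.
- If $k\ge t$ lie in one stage, then $\mu_kM_{t+1}\le1$. This follows from (2) and the previous fact.

### A.2 Selecting Long Steps

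Take numbers $\alpha_0,\dots,\alpha_J>0$ and $u_1,\dots,u_J\ge0$, and list them as $\alpha_0,u_1,\alpha_1,\dots,u_J,\alpha_J$. Deleting the entries $u_t$ with $t\in T\subseteq[J]$ cuts the list into $|T|+1$ pieces, with sums $s_1,\dots,s_{|T|+1}$. For $\lambda\ge1$ let

$$W_T=\frac{\prod_{t\in T}(u_t/\lambda)}{\prod_is_i},\qquad W=\max_TW_T .$$

**Lemma 1.** *For every $\nu\in(0,1/p)$ there is $\lambda>1$ such that always $W\ge\big(\sum_j\alpha_j^\nu\big)^{-1/\nu}$.*

*Proof.* We first choose $\lambda$ so that

$$x,y>0,\quad x+y+\lambda xy=1\quad\Longrightarrow\quad x^\nu+y^\nu\ge1. \tag{4}$$

Assume $x\le y$. The case $\lambda=1$, $\nu=1/p$ underlies the recursive construction of silver-type schedules (Zhang and Jiang, 2024), and can be checked as follows. Here $y=\frac{1-x}{1+x}$ and $x\le x_1:=\sqrt2-1$. The function $x^\nu+y^\nu$ equals $1$ at $x=0$ and at $x=x_1$. Its derivative has the sign of

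$$\Delta(x)=(1-\nu)\ln\frac yx+\ln\frac{(1+x)^2}2,\qquad\text{where }\Delta(0+)=\infty,\ \Delta(x_1)=0.$$

In turn, $\Delta'$ has the sign of the concave quadratic $2x(1-x)-(1-\nu)(1+2x-x^2)$, which is negative at $0$ and positive at $x_1$. So $\Delta$ is first positive and then negative, and (4) holds in this case.

For $\nu<1/p$ and $\lambda=1$, the inequality in (4) is therefore strict. For $\lambda\le2$ and small $x$, it follows from $y^\nu\ge y\ge1-3x$. Compactness in the remaining range of $x$ gives (4) for some $\lambda>1$.

Now use induction on $J$, the case $J=0$ being trivial. For each $t$,

$$W\ge u_tW^-W^+/\lambda, \tag{5}$$

where $W^\mp$ belong to the lists on the two sides of $u_t$. By induction $W\to\infty$ as $\|\mathbf u\|\to\infty$, so we may assume that $\mathbf u$ minimizes $W$. Call $T$ *tight* if $W_T=W$.

Adding $t$ to $T$ splits a piece into parts with sums $a,u_t,b$. It multiplies $W_T$ by $\frac{u_t}\lambda\big(\frac1a+\frac1b+\frac{u_t}{ab}\big)$, which for $u_t>0$ is strictly decreasing in $a$ and $b$. So for tight sets, $W_{T\cup T'}W_{T\cap T'}\ge W_TW_{T'}$, and the inequality would be strict if they were nonempty and disjoint. Hence two nonempty tight sets have a nonempty tight intersection.

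Some nonempty set is tight, since otherwise increasing $u_1$ would lower $W$. Let $T_1$ be the smallest one, which is contained in all the others. The empty set is tight, since otherwise decreasing an entry indexed by $T_1$ would lower $W$.

If $T_1$ had two elements, we could perturb the two entries so that their sum increases and their product decreases. This would lower every tight $W_T$. Hence $T_1=\{t\}$.

With $a,b$ the sums on the two sides of $u_t$, we now have $1/W=a+b+u_t=\lambda ab/u_t$. Since $W^-\ge1/a$ and $W^+\ge1/b$, (5) forces equality in both. Induction gives $a^\nu+b^\nu\le\sum_j\alpha_j^\nu$. Applying (4) with $x=aW$ and $y=bW$ completes the proof. ∎

## B Missing Proofs

### B.1 Constants and Signals

By scaling, take $L=R=1$ in Theorem 1. We will have $\mathbf x_0=\mathbf e_1$ and $\mathbf x^*=\mathbf 0$.

Given $q>p$, choose $\nu\in(1/q,1/p)$ and take $\lambda$ from Lemma 1. Then choose $\zeta\in(0,1/8)$ with

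$$(1-3\zeta)\lambda\ge1+4\zeta,\qquad(1+\zeta)/\nu\le q .$$

All constants below depend only on $q$.

For a large integer $m$, let $\phi=(\pi/2-\zeta)/m$, and define planar vectors

$$\mathbf g_i=\cos^{2i}\phi\,\big(\cos i\phi,\,-\sin i\phi\big),\qquad\mathbf d_i=\mathbf g_i-\mathbf g_{i-1}.$$

So $\mathbf g_0=(1,0)$. Write $\mathbf g_m=(\delta,-r)$, where $\delta>0$. All $\mathbf g_i$ and $\mathbf d_i$ have norm at most $1$.

For large $m$ we have $r\ge1-\zeta$. Moreover, both coordinates of each $\mathbf d_i$ are negative, because $\cos^2\phi\,(\cos\phi+\sin\phi\tan\zeta)>1$ for small $\phi$. For $j\le i$, the number $-\langle\mathbf d_i,\mathbf g_j\rangle$ is a positive multiple of

$$\cos((i-1-j)\phi)-\cos^2\phi\,\cos((i-j)\phi)>0.$$

Let $\sigma\in(0,1]$ be a lower bound on all these numbers and on $-g_1^{(2)}$.

Put $w=2(m+3)$. Let the *ramp* $H$ be the convex function with $H(0)=0$ and $H'(x)=\min\{1,\max\{0,x/w\}\}$.

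A **signal born at $b$** is a function $F(\mathbf x)=\sum_{i<d}\Phi_i(x^{(i)},x^{(i+1)})$ on $\mathbb R^d$, with $d\le b+1$, together with a threshold $\ell\ge0$, such that:

- each $\Phi_i$ is nonnegative and convex, has a $\frac12$-Lipschitz gradient, and vanishes at the origin;
- $\partial_dF\le0$ everywhere, and $\partial_dF=0$ wherever $x^{(d)}\ge\ell$;
- the iterates of Algorithm 1 on $F$ satisfy $x_k^{(d)}\le\ell$ for $k<b$.

Its **height** at time $k\ge b$ is

$$D(k)=x_0^{(d)}-\sum_{j<b}h_{kj}\,\partial_dF(\mathbf x_j)-\ell .$$

The height is nonincreasing in $k$. The *initial signal* has $d=1$, $F=0$ and $\ell=b=0$, and its height is $1$.

A **kick at $t$** with force $G>0$ and lag $Z$ is a signal born at $t+1$ whose height satisfies

$$D(k)\ge G\big(h_{kt}-\omega_{kt}\min\{Z,M_t\}-2w\big),\qquad\omega_{kt}:=1-(1-\eta_t\mu_t)\pi_{kt}\in[0,1]. \tag{6}$$

Here $M_t$ is the mass in the stage of step $t$. We apply (6) only when its right side is positive.

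### B.2 Passing a Signal to a New Coordinate

**Lemma 2.** *Suppose that a signal born at $b\le t<N$ has $D(t)\ge D>0$. Then there is a kick at $t$ with lag $Z$ and force*

$$G\ge\frac{(1-\zeta)D}{M(b,t)+(Z+w)/\delta}$$

*in each of the following cases.*

*(i) $Z=M(b,t)$.*

*(ii) $Z=M(a_1,t)$, where the markers $b\le a_1<a_1'\le a_2<\dots\le a_m<a_m'\le a_{m+1}:=t$ satisfy*

$$M(a_i,a_i')\ge\frac{2w}\sigma,\qquad\max\{M(a_i,a_i'),\,M(a_{i+1},t)\}\le\frac\sigma6M(a_i',a_{i+1})\qquad(i\le m), \tag{7}$$

*and either all $a_i,a_i'$ with $i\le m$ start stages, or $\mu_kM(b,k)\le\sigma/2$ for $b\le k<t$.*

*Proof.* Let $\gamma=D/(M(b,t)+(Z+w)/\delta)$ and $U_k=(D(k)+\ell)/\gamma$. For $\mathbf v=(X,Y)$ define

$$\Psi(\mathbf v)=\langle\mathbf g_0,\mathbf v\rangle+\sum_{i=1}^mH\big(\langle\mathbf d_i,\mathbf v\rangle-\beta_i\big).$$

This function is convex, with $\partial_X\Psi\in[\delta,1]$ and $\partial_Y\Psi\in[-r,0]$. Consider the planar trajectory

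$$\mathbf v_k=(X_k,Y_k)=(U_k,0)-\sum_{b\le j<k}h_{kj}\nabla\Psi(\mathbf v_j),\qquad b\le k\le t. \tag{8}$$

*Step 1: placing the ramps.* We choose the $\beta_i$ so that

$$\nabla\Psi(\mathbf v_t)=\mathbf g_m,\qquad0\le Y_k\le Y_t\le Z. \tag{9}$$

In case (i), take the $\beta_i$ so negative that all ramps are saturated, meaning $H'=1$, along the trajectory with constant gradient $\mathbf g_m$. Then $Y_k=rM(b,k)$ and (9) holds.

In case (ii), run (8) using at time $k$ only the ramps with $a_i<k$, and set $\beta_i=\langle\mathbf d_i,\mathbf v_{a_i}\rangle$. We show that ramp $i$ is saturated from time $a_i'$ on, and that omitting it up to time $a_i$ changes nothing.

Let $\mathbf d$ be one of the $\mathbf d_i$ or $(0,1)$. Put $\xi_k=\langle\mathbf d,\mathbf v_k\rangle$, and let $\chi_j$ be the inner product of $-\mathbf d$ with the gradient used at time $j$. Since $U_k$ is nonincreasing, $\xi_k$ equals $\sum_{b\le j<k}h_{kj}\chi_j$ plus a nondecreasing term. If $a$ is $b$ or a marker, and $|\chi_j|\le1$ for $j<k$, then:

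- **(F1)** If $\chi_j\ge\sigma$ on $[a,k)$, then $\xi_k-\xi_a\ge\frac\sigma2M(a,k)$. If $\chi_j$ is also constant there, then $\xi$ is nondecreasing on $[a,k]$.
- **(F2)** For $a\le j\le k$, we have $\xi_k-\xi_j\ge-3M(a,k)$.

When markers start stages, the coefficients of $\chi_j$ with $j<a$ are frozen, and both facts follow from the monotonicity of $M(a,\cdot)$. Under the other hypothesis, they follow from $\xi_{k+1}-\xi_k\ge\eta_k(\chi_k-\sigma/2)$ and $(1-\sigma/2)E(a,k)\le M(a,k)\le E(a,k)$.

Saturation is proved by induction on $k$, taking $\mathbf d=\mathbf d_i$. By the induction hypothesis, the gradients used on $[a_i,a_{i+1})$ lie on the segment $[\mathbf g_{i-1},\mathbf g_i]$. So (F1) and (7) give $\xi_k-\xi_{a_i}\ge w$ for $k\in[a_i',a_{i+1}]$. From $a_i'$ to $a_{i+1}$, $\xi$ gains at least $\frac\sigma2M(a_i',a_{i+1})$. Afterwards it loses at most $3M(a_{i+1},t)$ by (F2), which is no more than that gain. Hence ramp $i$ stays saturated. In particular, the gradient equals $\mathbf g_l$ on $[a_l',a_{l+1}]$ for every $l$.

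Next let $1\le l<i$. From any time in $[a_l,a_l']$ to $a_l'$, $\xi$ loses at most $3M(a_l,a_l')$. It then increases monotonically until $a_{l+1}$, by at least as much. It is also nondecreasing on $[b,a_1]$. Therefore $\xi_k\le\xi_{a_i}$ for all $k\le a_i$, and the omitted ramp is inactive at those times.

The same argument with $\mathbf d=(0,1)$ and $l=1,\dots,m$ gives $Y_k\le Y_t$. Finally, $\partial_Y\Psi(\mathbf v_j)=0$ for $j\le a_1$, so $Y_t\le M(a_1,t)$. This proves (9).

*Step 2: the new term.* Put $\beta_0=\min_{b\le k\le t}\Psi(\mathbf v_k)-w$ and

$$\Phi(X,Y)=H\Big(\Psi\big(X,\ Y-H(Y-Y_t)\big)-\beta_0\Big).$$

The map $Y\mapsto Y-H(Y-Y_t)$ is concave and nondecreasing. It is the identity for $Y\le Y_t$ and is constant for $Y\ge Y_t+w$. Since $\Psi$ is convex and nonincreasing in $Y$, the function $\Phi$ is convex. Its gradient is $(m+3)/w=\frac12$-Lipschitz, and $\nabla\Phi(\mathbf v_k)=\nabla\Psi(\mathbf v_k)$ for all $k$.

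By the choice of $\gamma$, we have $X_k\ge U_t-M(b,t)\ge\ell/\gamma+(Z+w)/\delta$. Thus for $X\le\ell/\gamma$ and every $k$,

$$\Psi(X,0)\le\Psi(\mathbf v_k)+Y_k-\delta(X_k-X)\le\Psi(\mathbf v_k)-w .$$

So $\Phi$ and its gradient vanish at all such points $(X,0)$, including the origin.

*Step 3: the new signal.* Add $\gamma^2\Phi(x^{(d)}/\gamma,x^{(d+1)}/\gamma)$ to $F$, and use the threshold $\gamma(Y_t+w)$. Before time $b$ the new term has zero gradient, so the iterates are unchanged. On $[b,t]$, induction shows that the last two coordinates equal $\gamma\mathbf v_k$, because $\gamma X_k\ge\ell$ implies $\partial_dF=0$. By (9), we obtain a signal born at $t+1$.

Step $t$ contributes $r\gamma h_{kt}$ to the new coordinate at time $k$. The earlier contributions from the same stage total at most $r\gamma\min\{Z,M_t\}$ at time $t$, and they shrink by the fraction $\omega_{kt}$. Contributions from earlier stages are frozen. This gives (6) with $G=r\gamma$. ∎

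### B.3 Relaying a Signal across Blocks

Set

$$\bar c=\frac{4w}\sigma,\quad K=\frac{80}{\delta\sigma\zeta},\quad C_1=K^{3m+4},\quad C_2=\frac{2C_1}\delta,\quad C_3=C_2+\frac1\zeta .$$

We cut a range of steps into consecutive *blocks* in one of two ways.

- **(S)** The blocks are the stages. Each has its final mass as *size*, and a *cost* of at least $\bar c$.
- **(I)** The blocks are the single steps of a range $[b,e]$ inside one stage, on which $\mu_kE(b,e)\le\sigma/2$. Step $k$ has size $\eta_k$ and cost $\bar c$.

In both cases, $M(a,a')$ for two block starts $a,a'$ lies between one half of and the full total size of the blocks between them. A block is *long* if its size is at least its cost divided by $\zeta$. The following property will be established for both cases in Section B.4.

> **(P)** A long block $[a,a')$ of size $u$ and cost $c$ has an *entry* $t\in[a,a')$ with $M(a,t)\le c$ and the following feature. From any kick at $t$ with force $G$ (and, in case (I), lag at most $C_1\bar c$), one obtains a signal born at some $b'\in(t,a']$. It has $M(b',a')\le c$, and its height is at least $(1-2\zeta)Gu$ over the rest of the range.

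**Lemma 3.** *Assume (P). Let a signal born at $b$ have height at least $D>0$ up to the entry $t$ of a later long block. Let $a_0$ be the first block boundary at or after $b$, and $s$ the total size of the blocks from $a_0$ up to the start of that block. Let $c$ bound $M(b,a_0)$ and the costs of all these blocks, including the last, with $c=\bar c$ in case (I). Then there is a kick at $t$ with lag at most $C_1c$ and force at least*

$$(1-\zeta)D/(s+C_2c).$$

*Proof.* We use induction on the number of intervening blocks. Note that $M(b,t)\le s+2c$. So any application of Lemma 2 with $Z\le C_1c$ gives the claim.

For a block boundary $a$, let $\tau(a)$ be the total size from $a$ to the start of the destination block. Put $\tau_i=K^{5+3(m-i)}c$ for $i\le m$. If $s\le K\tau_1$, apply Lemma 2(i). Otherwise, look for boundaries $a_i<a_i'$ with

$$\tau(a_i),\tau(a_i')\in[\tau_i,K\tau_i],\qquad c\le\tau(a_i)-\tau(a_i')\le\tau_i/K. \tag{10}$$

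Suppose that they exist for every $i$. Then $M(a_i,a_i')\ge c/2\ge2w/\sigma$. Both $M(a_i,a_i')$ and $M(a_{i+1},t)$ are at most $\tau_i/K$, while $M(a_i',a_{i+1})\ge\tau_i/4$. Hence (7) holds, and Lemma 2(ii) applies with $Z\le K\tau_1+c$.

Suppose instead that (10) fails at some scale $\tau=\tau_i$. We will use *jumps*. Start from a kick at the entry of a long block of size $u$. Apply (P) and then Lemma 2(i) to reach the entry of a later long block, across blocks of total size $\Delta$. The resulting kick has lag at most $\Delta+2c$, and its force has been multiplied by at least

$$\frac{(1-\zeta)(1-2\zeta)\,u}{5(\Delta+c)/\delta}\ \ge\ \frac{\delta u}{20(\Delta+c)}. \tag{11}$$

Identify each block with the interval of $\tau$-values that it spans, and call it *large* if its size exceeds $\tau/(2K)$. Large blocks are long. Any run of non-large blocks inside $[\tau,K\tau]$ has total size less than $c$, since otherwise it would contain a pair satisfying (10). Two cases remain.

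*At least two large blocks meet $[\tau,K\tau]$.* Take two consecutive ones. The induction hypothesis gives a kick of the required force at the entry of the earlier one. Jump to the later one with $\Delta<c$, and then to $t$ with $\Delta\le K\tau$. By (11), the force is multiplied by at least

$$\frac{\delta\tau}{80Kc}\cdot\frac{\delta}{80K^2}\ge\frac{\delta^2K^2}{6400}\ge1 .$$

*At most one large block meets $[\tau,K\tau]$.* The other blocks cover a length of at most $2c+\tau/K\le\tau$ of this interval. So a large block exists, has size at least $(K-2)\tau$, and ends at a boundary with $\tau$-value at most $2\tau$. Apply the induction hypothesis at its entry and jump to $t$. The force is multiplied by at least $\delta(K-2)/60\ge1$.

In both cases every lag is at most $C_1c$. ∎

Lemma 3 combines with Lemma 1 as follows. Let the blocks be $1,\dots,J$, with costs $c_j$, and put $c_0=c_{J+1}=0$. Let $u_j$ be the size of block $j$ if it is long, and $0$ otherwise. Take

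$$\alpha_j\ge C_3(c_j+c_{j+1}),\qquad0\le j\le J. \tag{12}$$

Each sum $s_i$ of Section A.2 then dominates the corresponding quantity $s+C_2c$ in Lemma 3.

Start from a signal born at the start of block $1$, with height at least $D$ over the range. For any set $T$ of long blocks, apply Lemma 3 and (P) at each block of $T$ in turn. The $i$th application, at block $t$, multiplies the height bound by at least $(1-3\zeta)u_t/s_i$. The final signal therefore has height at least

$$D\,(1+4\zeta)^{|T|}\,s_{|T|+1}\,W_T. \tag{13}$$

### B.4 A Stage Acts as One Long Step

**Lemma 4.** *Property (P) holds in case (S) if a stage with $N_s$ steps is given the cost $C_5N_s^{(1+\zeta)/\nu}$, for a suitable constant $C_5$.*

*Proof.* Let the stage be $[a,a')$, with final mass $M$. For a sufficiently large constant $C_4$, put

$$B=C_4N_s^{1/\nu},\quad A=B^{1+\zeta},\quad J_0=\lceil2/\zeta\rceil,\quad A'=20^{J_0+2}A,\quad c=6A'.$$

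The number $c$ is the cost, and we assume $M\ge c/\zeta$. For a signal born at $b$ in this stage, define its *strength* as the minimum of $D(k)$ over $b\le k\le a'$ with $E(b,k)\le B$. A single step is long if $\eta_k\ge\bar c/\zeta$, and *short* otherwise.

*Step 1: single steps.* Let $t$ be a long step with $M_{t+1}\ge A$, so that $\mu_k\le1/A$ for all $k\ge t$ in the stage. If $E(t+1,k)\le B$, then $\pi_{kt}\ge1-B/A$ and $\omega_{kt}\le(\eta_t+B)/A$. By (6), for large $C_4$, a kick at $t$ with force $G$ and lag at most $C_1\bar c$ has strength at least

$$G\big((1-\zeta)\eta_t-3w\big)\ge(1-2\zeta)G\eta_t. \tag{14}$$

Hence every range $[b,e]$ with $M_b\ge A$ and $E(b,e)\le B$ falls under case (I) and satisfies (P).

*Step 2: a round of amplification.* Suppose that a signal born at $b$ has strength $D>0$, with $M_b\ge A$ and $E(b,a')>B$. We claim that there is a signal born at some $b'>b$, with $E(b,b'-1)\le B$, whose strength is at least

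$$D\,\big(1+\zeta E(b,b')/B\big). \tag{15}$$

Let $e$ be the first step with $E(b,e+1)>B$. On the range $[b,e]$, take equality in (12), add $B$ to the last $\alpha_j$, and replace the last entry $u_J$ by $\min\{u_J,B\}$.

For large $C_4$ we have $\sum_j\alpha_j^\nu\le((1+\zeta)B)^\nu$. So Lemma 1 gives a set $T$ with $W_T\ge1/((1+\zeta)B)$. The whole list sums to at least $2B$, so $T\neq\emptyset$. Also $s_{|T|+1}\ge B$.

Let $t$ be the last step selected by $T$. Undoing the truncation in (13), and using (14) at step $t$, gives a signal born at $b'=t+1$ with strength at least

$$D\,\frac{1+4\zeta}{1+\zeta}\max\{1,\eta_t/B\}\ \ge\ D\,(1+2\zeta)\max\{1,\eta_t/B\}.$$

Since $E(b,b')\le B+\eta_t\le2\max\{B,\eta_t\}$, this implies (15).

*Step 3: a sufficient target.* It suffices to find an entry $t$ with $M_t\le A'$ such that any kick at $t$ with force $G$ leads to a signal born at some $b$ with

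$$M_b\ge A,\qquad\text{strength}\ \ge\ G\max\{B/\zeta,\ M_b-3A'\}. \tag{16}$$

Indeed, each further round adds at least $GE(b,b')\ge G(M_{b'}-M_b)$ to the strength, so (16) persists. The rounds stop when $E(b,a')\le B$. At that point $M(b,a')\le B$, and the strength bounds the height at all later times. That height is at least $G(M-B-3A')\ge G(M-c)\ge(1-\zeta)GM$, which is (P).

Call a step $t$ *abrupt* if $M_t\le A'$ and $\eta_t\ge4\max\{M_t,A\}$.

*Step 4: an abrupt step exists.* Take it as the entry. Then $M_{t+1}\ge\eta_t$, so $h_{kt}\ge\eta_t-B$ whenever $E(t+1,k)\le B$. By (6), the kick has strength at least $G(\eta_t-B-M_t-2w)$. This is at least $GA\ge GB/\zeta$. Since $\eta_t\ge M_{t+1}-M_t$, it is also at least $G(M_{t+1}-3A')$. So (16) holds with $b=t+1$.

*Step 5: no step is abrupt.* Now

$$M_{t+1}\le5\max\{M_t,A\}\qquad\text{whenever }M_t\le A'. \tag{17}$$

The steps with $A\le M_t\le6A$ therefore increase the mass by more than $A$ in total, and short steps account for only $\mathcal O(N_s)$ of this.

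For each long step $t$ among them, let $t^+$ be the next long step of the stage. It exists because $M>30A+N_s\bar c/\zeta$. Put $E_t=E(t+1,t^+)$, and note that $\sum_tE_t=\mathcal O(N_s)$. Since $A\ge C_4N_s$, some such $t$ satisfies

$$M_{t+1}-M_t\ge3E_t+2w+2C_2\bar c .$$

Take this $t$ as the entry. We have $h_{kt}-\omega_{kt}M_t=M_{t+1}\pi_{kt}-M_t$, and $\mu_kM_{t+1}\le1$ for $k>t$ in the stage. So by (6), the kick has height

$$D(t^+)\ge G\,(M_{t+1}-E_t-M_t-2w)\ge2G\,(E_t+C_2\bar c).$$

Lemma 3 in case (I) gives a kick at $t^+$ with force at least $G$ and lag at most $C_1\bar c$. By (14), its strength is at least $G$. By (17), it is born at a time $b$ with $A\le M_b\le155A$.

Now perform rounds in groups, ending a group as soon as the step sizes it has consumed sum to at least $A$. By (15), each group multiplies the strength by at least $\zeta A/B=\zeta B^\zeta$. Before the last step of a group, the mass has grown by at most $A+B$. So by (17), a group multiplies the mass by at most $15$.

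Thus $J_0$ groups can be completed while the mass stays below $A'$. The strength is then at least $\zeta^{J_0}B^2G\ge GB/\zeta$ for large $C_4$. This is (16). ∎

### B.5 Proof of Theorem 1

Use the stages as blocks, with the costs of Lemma 4, and take equality in (12). Put $P=(\sum_j\alpha_j^\nu)^{1/\nu}$. Then

$$P=\mathcal O\Big(\big(\textstyle\sum_sN_s^{1+\zeta}\big)^{1/\nu}\Big)=\mathcal O(N^q).$$

Add $P$ to the last $\alpha_j$ and let $P'=2^{1/\nu}P$. Lemma 1 gives a set $T$ with $W_T\ge1/P'$.

Apply (13) to the initial signal. We obtain a signal $(F,\ell)$, born at some $b\le N$, with height at least $D:=s/P'$ up to time $N$, where $s:=s_{|T|+1}$. Moreover,

$$s\ge M(b,N)+P\ge M(b,N)+w.$$

Let $\gamma=1/(2P')=D/(2s)$, and define

$$f(\mathbf x)=F(\mathbf x)+\gamma^2H\big((x^{(d)}-\ell)/\gamma\big).$$

Each coordinate occurs in at most two terms, and each term has a $\frac12$-Lipschitz gradient. So $f$ is convex with a $1$-Lipschitz gradient. Its minimum value is $0$, attained at $\mathbf 0$, and $d\le N+1$.

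The last term does not affect the iterates before time $b$. For $b\le k\le N$, induction gives $\partial_dF(\mathbf x_k)=0$ and

$$x_k^{(d)}-\ell\ge D-\gamma M(b,k)\ge D/2+\gamma w.$$

Consequently

$$\|\nabla f(\mathbf x_N)\|\ge\gamma=\frac1{2P'},\qquad f(\mathbf x_N)\ge\frac{\gamma D}2\ge\frac P{4P'^2}.$$

Both quantities are $\Omega(N^{-q})$. ∎

### B.6 Proof of Theorem 2

Consider any method with $\mathbf u_0=\mathbf y_0=\mathbf x_0$, coefficients $\beta_j,\gamma_j\ge0$, and updates

$$\mathbf u_{j+1}=\mathbf y_j-\tfrac1L\nabla f(\mathbf y_j),\qquad\mathbf y_{j+1}=\mathbf u_{j+1}+\beta_j(\mathbf u_{j+1}-\mathbf u_j)+\gamma_j(\mathbf u_{j+1}-\mathbf y_j)\qquad(j<J). \tag{18}$$

Nesterov's method has this form. With its last extrapolation omitted, it gives $f(\mathbf y_J)-f(\mathbf x^*)=\mathcal O(LR^2/J^2)$.

The method OGM-G of Kim and Fessler (2021) also has this form, and gives $\|\nabla f(\mathbf y_J)\|^2=\mathcal O(L[f(\mathbf x_0)-f(\mathbf x^*)]/J^2)$. Running it after Nesterov's method is again of the form (18), and gives $\|\nabla f\|=\mathcal O(LR/J^2)$; see Zhou et al. (2022).

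It therefore suffices to simulate (18) with five steps per iteration. Set $\tau_J=0$, $\tau_j=\beta_j(1+\tau_{j+1})$, and $\mathbf z_j=\mathbf y_j+\tau_j(\mathbf y_j-\mathbf u_j)$. Substitution shows that

$$\mathbf z_{j+1}=\mathbf z_j-\theta_j\nabla f(\mathbf y_j),\qquad\theta_j=\frac{1+(1+\tau_{j+1})(\beta_j+\gamma_j)}L,\qquad\mathbf y_j=\frac{\tau_j\mathbf u_j+\mathbf z_j}{1+\tau_j}.$$

A *pull* by the fraction $\kappa\in[0,1]$ is the limit, as $\eta\to0$, of a step with $\mu=\kappa/\eta$. It moves the iterate that fraction of the way to the center. With the delayed center, the start of one stage is the center of the next. One iteration of (18) is then realized by four stages.

| Center | Start | Steps | End |
|---|---|---|---|
| $\mathbf z_j$ | $\mathbf y_j$ | one step with $\eta=1/\mu=\theta_j$ | $\mathbf z_{j+1}$ |
| $\mathbf y_j$ | $\mathbf z_{j+1}$ | pull by $1$, then a step with $\mu=0$, $\eta=1/L$ | $\mathbf u_{j+1}$ |
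| $\mathbf z_{j+1}$ | $\mathbf u_{j+1}$ | pull by $1$ | $\mathbf z_{j+1}$ |
| $\mathbf u_{j+1}$ | $\mathbf z_{j+1}$ | pull by $\tau_{j+1}/(1+\tau_{j+1})$ | $\mathbf y_{j+1}$ |

The next stage has center $\mathbf z_{j+1}$ and start $\mathbf y_{j+1}$, as required.

Using a small $\eta>0$ in a pull adds an error of at most $\eta L\|\mathbf x-\mathbf x^*\|$. Every step is a Lipschitz map with a constant independent of $f$. So the final error is at most $C(J)\eta LR$ uniformly in $f$, and a small predetermined $\eta$ preserves both rates. Leftover steps are given size zero. ∎

### B.7 Proof of Corollary 1

For the lower bound, let every $f_i$ equal the function of Theorem 1. SARAH's estimate is then the exact gradient of the surrogate, so the method coincides with Algorithm 1. Each step costs at least one IFO call. Theorem 1 thus forces $\Omega((LR/\sqrt\epsilon)^{1/q})$ calls for every $q>p$.

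For the upper bound, take all weights equal to zero and a full gradient at every step, and concatenate the two schedules in (3). This costs $\mathcal O(n(LR/\sqrt\epsilon)^{1/p})$ calls. ∎
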